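# A Short Analysis of ε-Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The lenient regret of a bandit algorithm counts only the plays of arms whose gap exceeds $\epsilon$. Merlis and Mannor showed that their algorithm $\epsilon$-TS is asymptotically optimal for this criterion up to an absolute constant, and that its lenient regret is bounded when the best mean exceeds $1-\epsilon$. We give a short proof of the whole theorem. The proof compares each penalized arm directly with one optimal arm, and never estimates how often the optimal arm is played. Both regimes follow from a single finite-time inequality, which assumes nothing about the remaining arms.

## 1 Introduction

In a stochastic Multi-Armed Bandit (MAB) problem, an agent learns which of $K$ arms to play from the rewards it collects. When every near-optimal arm is acceptable, it is natural to charge the agent only for arms whose gap is larger than a tolerance $\epsilon$. This is the *lenient regret* of Merlis and Mannor (2020). Their main theorem bounds it for $\epsilon$-TS, a version of Thompson Sampling (TS) whose posteriors are compressed into $[0,1-\epsilon]$. Two difficulties stand in the way of a short proof.

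**Counting the plays of the optimal arm is laborious:** The original proof shows that, with high probability, the optimal arm is played polynomially often. This takes a decomposition of time into nested intervals and an induction on the number of well-sampled arms. A separate coupling is used to remove near-optimal arms from the problem.

**The usual shortcut diverges:** For vanilla TS, such counting can be avoided by summing the expected odds that the optimal arm's sample falls below a threshold (Agrawal and Goyal, 2013). For $\epsilon$-TS, these expectations can grow exponentially at the thresholds that the theorem requires (see Section 3).

In this work, we use the odds only below a low threshold, where one application of Jensen's inequality bounds them by a geometric series. Above this threshold, we use the fact that a well-sampled bad arm has a lighter posterior tail than the optimal arm, *whatever rewards the optimal arm has produced*. This bounds the chance that the bad arm is the next of the two to be played, and the bound is summable over all pairs of play counts. Finally, one change of variables compares the resulting rate with the lower bound.

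### 1.1 Related Work

The criterion, the algorithm and Theorem 1 below are due to Merlis and Mannor (2020). Their proof adapts that of Kaufmann et al. (2012), and is the only earlier proof we know. We reuse their observation that, at thresholds below $(1-\epsilon)\mu^*$, the posterior of the optimal arm can be replaced by the vanilla one. We do not use any of their lemmas.

The closest method is that of Agrawal and Goyal (2013); see also Lattimore and Szepesvári (2020, Chapter 36). Our bounds on terms $(A)$ and $(B)$, and the first step of Lemma 1, are their arguments, which we repeat in full. They bound the series of odds by splitting it according to the number of successes and applying sharp binomial estimates. We instead restrict the posterior's normalizing integral to an interval and apply Jensen's inequality, a device familiar from Bayesian asymptotics (Ghosal et al., 2000). We have not seen the argument of Lemma 2 elsewhere. Baudry et al. (2023) also simplify the analysis of TS, but do so by changing its selection rule. Here the algorithm is unchanged.

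## 2 Setting

Arm $a\in[K]$ has mean $\mu_a$ and gap $\Delta_a=\mu^*-\mu_a$, where $\mu^*=\max_a\mu_a$. We label the arms so that $\mu_1=\mu^*$; other arms may be optimal as well. As in Merlis and Mannor (2020), rewards in $[0,1]$ are randomly rounded to $\{0,1\}$, which preserves the means. Thus the $j$-th play of arm $a$ yields $X_{a,j}\sim\mathrm{Bernoulli}(\mu_a)$, and all these variables are independent. We write $S_{a,n}=\sum_{j\le n}X_{a,j}$.

Let $a_t$ be the arm played at round $t$, let $N_a(t)$ be the number of plays of $a$ before round $t$, and let $S_a(t)=S_{a,N_a(t)}$. We write $\Pr_t$ for probability conditioned on the history before round $t$.

The Bernoulli KL-divergence is $d(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$, with $d(p,q)=\infty$ when $p<1\le q$. Appendix A states the standard facts that we need.

### 2.1 Lenient Regret

**Definition 1.** An *$\epsilon$-gap function* is a function $f:[0,1]\to\mathbb R_+$ that vanishes on $[0,\epsilon]$ and is positive elsewhere. Its *lenient regret* is
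$$R_f(T)=\mathbb E\Big[\sum_{t=1}^Tf(\Delta_{a_t})\Big]=\sum_{a:\Delta_a>\epsilon}f(\Delta_a)\,\mathbb E[N_a(T+1)].$$

For $\epsilon=1$ this is zero, so we fix $\epsilon\in[0,1)$ and write $r=1-\epsilon$.

## 3 Thompson Sampling for Lenient Regret

We describe the algorithm with all of its samples divided by $r$, which does not affect its choices.

> **Algorithm 1: $\epsilon$-TS.** At each round $t$:
>
> 1. Independently for each arm $a$, with $n=N_a(t)$ and $s=S_a(t)$:
>    - if $s>rn$, set $Y_a(t)=s/(rn)$;
>    - otherwise, draw $Y_a(t)\sim\mathrm{Beta}\big(\lfloor s/r\rfloor+1,\ n+1-\lfloor s/r\rfloor\big)$.
> 2. Play $a_t\in\arg\max_aY_a(t)$, breaking ties at random.

**Theorem 1** (Merlis and Mannor, 2020, Theorem 2). *For every $\epsilon$-gap function $f$, $\epsilon$-TS satisfies*
$$\limsup_{T\to\infty}\frac{R_f(T)}{\ln T}\le\sum_{a:\Delta_a>\epsilon}\frac{f(\Delta_a)}{d\big(\frac{\mu_a}{1-\epsilon},\frac{\mu^*}{1-\epsilon}\big)}\le4(1-\epsilon)\sum_{a:\Delta_a>\epsilon}\frac{f(\Delta_a)}{d(\mu_a,\mu^*+\epsilon)}.\tag{1}$$
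*In addition, $R_f(T)=\mathcal O(1)$ whenever $\mu^*>1-\epsilon$.*

We first record two bounds on the posterior. Let $G_{n,s}(y)$ be the probability that the sample of an arm with $n$ plays and $s$ successes exceeds $y\in[0,1]$. If $s>rn$, it equals $1$. Otherwise, by Fact 1, it equals $\Pr\{\mathrm{Bin}(n+1,y)\le s/r\}$. In both cases,
$$G_{n,s}(y)\ge\Pr\{\mathrm{Bin}(n+1,y)\le s/r\}\ge(1-y)^{n+1}.\tag{2}$$
In the other direction, Fact 3 gives
$$G_{n,s}(y)\le e^{-(n+1)d(w,y)}\qquad\text{if }0<w<y<1\text{ and }s\le rwn.\tag{3}$$
For the optimal arm, we define the random variables $q_n(y)=1-G_{n,S_{1,n}}(y)$, so that $\Pr_t\{Y_1(t)\le y\}=q_{N_1(t)}(y)$.

**Comparison to vanilla TS:** The analysis of Agrawal and Goyal needs the expected odds $\mathbb E\big[\frac{q_n(x)}{1-q_n(x)}\big]$ to be summable in $n$. Considering only the event $S_{1,n}=0$ shows that they are at least $\frac{(1-\mu_1)^n}{(1-x)^{n+1}}-1$. This grows exponentially for $\mu_1<x<1$, whereas Theorem 1 calls for $x$ near $\min\{\mu_1/r,1\}$. Term $(D)$ below covers the missing range.

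### 3.1 Regret Analysis

We derive Theorem 1 from the following bound for a single arm.

**Theorem 2.** *Let $a$ be an arm with $\mu_a<r\mu_1$. Let $w\in(\mu_a/r,\mu_1)$, and let $x\in(w,\mu_1/r)$ with $x\le1$. There is a finite constant $C=C(\mu_1,\mu_a,\epsilon,w,x)$ such that, for all $T\ge1$,*
$$\mathbb E[N_a(T+1)]\le\frac{\ln T}{d(w,x)}+C.$$

*Proof.* Set $z=(w+\mu_1)/2$ and $H_t=\{S_a(t)\le rwN_a(t)\}$. The event $H_t$ is determined before round $t$. When it holds, $Y_a(t)$ is Beta-distributed, so it has no atoms and is at most $1$. We divide the plays of $a$ as follows:
$$\begin{aligned}\mathbb E[N_a(T+1)]\le{}&\underbrace{\sum_{t=1}^T\Pr\{a_t=a,\ H_t^c\}}_{(A)}+\underbrace{\sum_{t=1}^T\Pr\{a_t=a,\ H_t,\ Y_a(t)>x\}}_{(B)}\\&+\underbrace{\sum_{t=1}^T\Pr\{a_t=a,\ Y_a(t)\le z\}}_{(C)}+\underbrace{\sum_{t=1}^T\Pr\{a_t=a,\ H_t,\ z<Y_a(t)\le x\}}_{(D)}.\end{aligned}$$

For $(A)$, note that each value of $N_a(t)$ occurs in at most one round with $a_t=a$, and that $H_t$ holds when $N_a(t)=0$. By Fact 2,
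$$(A)\le\sum_{k\ge1}\Pr\{S_{a,k}>rwk\}\le\sum_{k\ge1}e^{-2k(rw-\mu_a)^2}<\infty.$$

Term $(B)$ is zero if $x=1$. Otherwise, let $L=\ln T/d(w,x)$. At most $L$ plays of $a$ have $N_a(t)+1\le L$. In any round where $H_t$ holds and $N_a(t)+1>L$, inequality (3) gives $\Pr_t\{Y_a(t)>x\}\le1/T$. Hence $(B)\le L+1$.

The last two terms are bounded uniformly in $T$ by the following lemmas, which are proved in Appendix B.

**Lemma 1.** *If $a\ne1$ and $0<z<\mu_1$, then*
$$\sum_{t\ge1}\Pr\{a_t=a,\ Y_a(t)\le z\}\le\frac{7}{(\mu_1-z)^3}.$$

**Lemma 2.** *If $a\ne1$, $0<w<z<1$, $0<x\le1$ and $rx<\mu_1$, then*
$$\sum_{t\ge1}\Pr\{a_t=a,\ H_t,\ z<Y_a(t)\le x\}$$
*is at most a finite constant that depends only on $\mu_1,\epsilon,w,z$ and $x$.*

Adding the four bounds proves the theorem. ∎

*Proof of Theorem 1.* If $\Delta_a>\epsilon$, then $\mu_a<\mu_1-\epsilon\le r\mu_1$. Theorem 2 therefore applies to every arm that contributes to $R_f(T)$.

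**First case: $\mu_1>r$.** We may take $x=1$. Since $d(w,1)=\infty$, we get $R_f(T)=\mathcal O(1)$, and all three expressions in (1) are zero.

**Second case: $\mu_1\le r$.** Divide the bound of Theorem 2 by $\ln T$ and let $T\to\infty$. Then let $w\downarrow\mu_a/r$ and $x\uparrow\mu_1/r$. This gives the first inequality in (1). If $\mu_1=r$, both sums in (1) are zero. If $\mu_1<r$, we use one more lemma, proved in Appendix C.

**Lemma 3.** *If $0\le p<q<r$, then*
$$d(p,q+\epsilon)\le\Big(1+\frac{\epsilon}{q-p}\Big)^2\,r\,d\Big(\frac pr,\frac qr\Big).$$

For $p=\mu_a$ and $q=\mu_1$, the squared factor is $(1+\epsilon/\Delta_a)^2<4$. This gives the second inequality in (1). ∎

## 4 Summary and Future Work

We proved the lenient regret guarantee of $\epsilon$-TS by studying two arms at a time. The other arms enter only through the maximum of their samples, so near-optimal arms need no separate treatment and the constant in Theorem 2 does not depend on $K$.

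The proof gives slightly more than Theorem 1. The factor $4$ can be replaced, arm by arm, with $(1+\epsilon/\Delta_a)^2$. Theorem 2 also covers every arm with $\mu_a<(1-\epsilon)\mu^*$, even one whose gap is below $\epsilon$. Apart from the case of equality, this is the multiplicative leniency that Merlis and Mannor proposed studying.

Theorem 2 takes the place of their intermediate finite-time bound (their Theorem 3), whose lower-order terms have a different form. We have not tried to optimize the constant $C$, and it would be interesting to find its correct dependence on the gaps.

## Appendix A: Standard Results for the Analysis

**Fact 1** (Beta–Binomial identity; see Agrawal and Goyal, 2012). For positive integers $\alpha,\beta$ and $y\in[0,1]$,
$$\Pr\{\mathrm{Beta}(\alpha,\beta)>y\}=\Pr\{\mathrm{Bin}(\alpha+\beta-1,y)\le\alpha-1\}.$$

**Fact 2** (Hoeffding, 1963). Let $Z$ be a sum of $m$ independent variables, each confined to an interval of length at most $1$. For $u\ge0$,
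$$\Pr\{Z-\mathbb E[Z]\ge u\}\le e^{-2u^2/m}.$$

**Fact 3** (Chernoff–Hoeffding bound; Hoeffding, 1963). For $0<w<y<1$,
$$\Pr\{\mathrm{Bin}(m,y)\le mw\}\le e^{-m\,d(w,y)}.$$

## Appendix B: Proofs of Upper Bounds

When the round $t$ is fixed, we write $Y_b$ for $Y_b(t)$.

### B.1 Proof of Lemma 1

**Reducing to the odds:** Fix $t$, and let $n=N_1(t)$ and $W=\{\max_{b\ne1}Y_b\le z\}$. If $a_t=a$ and $Y_a\le z$, then $W$ holds and $Y_1\le z$. If $W$ holds and $Y_1>z$, then $a_t=1$. The samples are conditionally independent, and $q_n(z)<1$ by (2). Therefore,
$$\Pr\nolimits_t\{a_t=a,\ Y_a\le z\}\le q_n(z)\Pr\nolimits_t\{W\}\le\frac{q_n(z)}{1-q_n(z)}\Pr\nolimits_t\{a_t=1\}.$$
Each value of $N_1(t)$ occurs in at most one round with $a_t=1$. Taking expectations and summing over $t$ thus gives
$$\sum_{t\ge1}\Pr\{a_t=a,\ Y_a(t)\le z\}\le\sum_{n\ge0}\mathbb E\Big[\frac{q_n(z)}{1-q_n(z)}\Big].\tag{4}$$

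**Bounding the odds:** Fix $n$, and write $S=S_{1,n}$ and $\ell(u)=u^S(1-u)^{n-S}$. By (2), the inequality $S/r\ge S$ and Fact 1,
$$1-q_n(z)\ge\Pr\{\mathrm{Beta}(S+1,n-S+1)>z\mid S\}=\frac{\int_z^1\ell}{\int_0^1\ell}.$$
Let $I$ be the middle third of $[z,\mu_1]$, and let $h=(\mu_1-z)/3$ be its length. Jensen's inequality gives $1/\int_I\ell\le h^{-2}\int_I(1/\ell)$, so
$$\frac{q_n(z)}{1-q_n(z)}\le\frac{\int_0^z\ell}{\int_I\ell}\le\frac1{h^2}\int_0^z\!\!\int_I\frac{\ell(u)}{\ell(v)}\,dv\,du.$$
The likelihood ratio is a product of $n$ i.i.d. factors. For $u\in[0,z]$ and $v\in I$, we have $v-u\ge h$ and $\mu_1-v\ge h$, and hence
$$\mathbb E\Big[\frac{\ell(u)}{\ell(v)}\Big]=\Big(\mu_1\frac uv+(1-\mu_1)\frac{1-u}{1-v}\Big)^n=\Big(1-\frac{(v-u)(\mu_1-v)}{v(1-v)}\Big)^n\le(1-4h^2)^n.$$
The right-hand side of (4) is therefore at most
$$\frac zh\sum_{n\ge0}(1-4h^2)^n=\frac z{4h^3}\le\frac7{(\mu_1-z)^3}.\qquad∎$$

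### B.2 Proof of Lemma 2

**Comparing the two tails:** The ratio $d(w,y)/\ln\frac1{1-y}$ is continuous and positive for $y\in[z,1)$, and it tends to $1-w>0$ as $y\to1$. Its infimum $c$ over this interval is therefore positive. Define
$$\rho_{n,k}=(1-z)^{\max\{ck-n-1,\ 0\}}.$$
Fix a round $t$ and a history for which $H_t$ holds, and let $n=N_1(t)$ and $k=N_a(t)$. We claim that
$$\Pr\nolimits_t\{Y_a>y\}\le\rho_{n,k}\Pr\nolimits_t\{\max(Y_1,Y_a)>y\}\qquad\text{for all }y\ge z.\tag{5}$$
If $y\ge1$, the left-hand side is zero. If $ck\le n+1$, then $\rho_{n,k}=1$ and the claim is clear. In the remaining case, (3) and then (2) give
$$\Pr\nolimits_t\{Y_a>y\}\le(1-y)^{ck}\le\rho_{n,k}(1-y)^{n+1}\le\rho_{n,k}\Pr\nolimits_t\{Y_1>y\}.$$

**Bounding a single round:** Let $M$ be the maximum of $z$ and all the samples $Y_b$ with $b\notin\{1,a\}$. Given the history, $Y_1$, $Y_a$ and $M$ are independent. If $a_t=a$ and $z<Y_a\le x$, then $Y_1\le x$ and $Y_a\ge M$. Since $Y_a$ has no atoms,
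$$\begin{aligned}\Pr\nolimits_t\{a_t=a,\ z<Y_a\le x\}&\le q_n(x)\Pr\nolimits_t\{Y_a>M\}\\&\le q_n(x)\,\rho_{n,k}\Pr\nolimits_t\{\max(Y_1,Y_a)>M\}\\&\le q_n(x)\,\rho_{n,k}\Pr\nolimits_t\{a_t\in\{1,a\}\}.\end{aligned}$$
The second line is (5), averaged over $y=M$.

**Summing over pairs of counts:** Every round with $a_t\in\{1,a\}$ increases $N_1+N_a$. Each value of the pair $(N_1(t),N_a(t))$ thus occurs in at most one such round. Taking expectations and summing over $t$,
$$\sum_{t\ge1}\Pr\{a_t=a,\ H_t,\ z<Y_a(t)\le x\}\le\sum_{n\ge0}\mathbb E[q_n(x)]\sum_{k\ge0}\rho_{n,k}.\tag{6}$$
The inner sum grows at most linearly in $n$:
$$\sum_{k\ge0}\rho_{n,k}\le\Big\lceil\frac{n+1}c\Big\rceil+\frac1{1-(1-z)^c}.$$

It remains to show that $\mathbb E[q_n(x)]$ decays exponentially. Let $\delta=\mu_1-rx>0$, and let $B\sim\mathrm{Bin}(n+1,x)$ be independent of $S_{1,n}$. The variable $rB-S_{1,n}$ is a sum of $2n+1$ independent terms, each with range at most $1$, and its mean is at most $1-n\delta$. By (2) and Fact 2, for $n\ge1/\delta$,
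$$\mathbb E[q_n(x)]\le\Pr\{rB-S_{1,n}>0\}\le\exp\Big(-\frac{2(n\delta-1)^2}{2n+1}\Big).$$
Hence the series in (6) converges, and it depends only on $\mu_1,\epsilon,w,z$ and $x$. ∎

## Appendix C: Proof of Lemma 3

Since $\partial_v\,d(p,v)=\frac{v-p}{v(1-v)}$ and $d(p,p)=0$, we have
$$d(p,q+\epsilon)=\int_p^{q+\epsilon}\frac{v-p}{v(1-v)}\,dv,\qquad d\Big(\frac pr,\frac qr\Big)=\int_p^q\frac{u-p}{u(r-u)}\,du.$$
Let $\lambda=1+\frac\epsilon{q-p}$, and substitute $v=p+\lambda(u-p)$ in the first integral. As $u$ runs over $[p,q]$, $v$ runs over $[p,q+\epsilon]$, with $u\le v\le u+\epsilon$. By the concavity of $v(1-v)$,
$$v(1-v)\ge\min\{u(1-u),\ (u+\epsilon)(r-u)\}\ge\frac{u(r-u)}r.$$
The last step uses $1-u\ge(r-u)/r$ and $u+\epsilon\ge u/r$, both of which hold for $0\le u\le r$. Therefore,
$$d(p,q+\epsilon)=\lambda^2\int_p^q\frac{u-p}{v(1-v)}\,du\le\lambda^2\,r\,d\Big(\frac pr,\frac qr\Big).\qquad∎$$
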